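# Benefits and Costs of Optional Stopping: Joint Inference and Regret Beyond the Fixed-Allocation Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment can be scored by adding the root mean squared errors of its sample means to its average regret. Lin, Ham and Bojinov (2026) show that the best fixed allocation of $N$ units has loss of order $N^{-1/3}$, and adopt this rate as the complete-information benchmark. We ask what an oracle can achieve if it may also sample adaptively. It beats $N^{-1/3}$ polynomially on every finite-variance instance with a unique best arm. For rewards with a density, the optimal rate is exactly $N^{-9/19}$. For integer-valued rewards, the rate depends on how well the means can be approximated by rationals, and we determine this dependence for two arms.

We then remove the oracle's information. Given an unverified forecast of Gaussian reward gaps, a policy can have loss $O(N^{-a})$ when the forecast is right and $O(N^{-b})$ in the worst case if and only if $a\le 9/19$, $b\le1/3$ and $5a+4b\le3$. With no forecast and uniformly distributed noise, the minimax rate is $N^{-3/7}$. Every policy in the paper reports ordinary sample means.

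## 1 Introduction

An organization running an experiment usually wants accurate estimates for all treatments, and also wants to expose few units to the inferior ones. It can often change how units are assigned more easily than how results are reported, and what it reports is the average outcome of each arm. This makes it natural to ask how much the assignment rule alone can accomplish.

Lin, Ham and Bojinov (2026), henceforth LHB, formalize the problem as a weighted sum of the root mean squared errors (RMSEs) of the sample means and the average regret. Giving $n$ units to an inferior arm costs about $n^{-1/2}$ in error and $n/N$ in regret. An oracle that knows the instance and fixes its allocation therefore takes $n\asymp N^{2/3}$ and has loss of order $N^{-1/3}$. LHB construct three policies with this rate, and regard it as the limit of what full knowledge permits. Their policies react to the data, however, and their oracle does not. This leaves a question:

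> *What is the optimal rate of the joint objective when the oracle may also sample adaptively, and how much of that rate is available without an oracle?*

An oracle has nothing to learn, but it can still choose when to stop. A sample mean repeatedly passes close to the truth, and the oracle can stop pulling an arm at such a moment. Unused units go to the best arm at no regret. The difficulty is that the wait is heavy-tailed. We solve the resulting stopping problem up to constants: with $n$ observations in expectation, the smallest RMSE is of order $n^{-9/10}$.

The same stopping rule works when the truth is replaced by a forecast or by a better estimator. We call the resulting design the Target-Agreement Rate Policy (TARP). The table lists the main rates, each proved with a matching lower bound.

| Information about the means | Rewards | Optimal joint loss |
|---|---|---|
| Complete | Any finite-variance density | $N^{-9/19}$ |
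| Complete | Integer-valued, rational means | $N^{-1/2}$ |
| Gap forecast, with worst-case loss $O(N^{-b})$ for $\frac3{19}\le b\le\frac13$ | Gaussian | $N^{-(3-4b)/5}$ if the forecast is right |
| Unknown | Uniform noise | $N^{-3/7}$ (minimax) |

Section 2 introduces the model. Section 3 treats complete information, Section 4 treats unknown means, and Section 5 discusses limitations. Proofs are in the appendices.

### Related Literature

**Inference and Regret in Bandits.** The closest work is LHB, whose objective modifies that of Erraqabi et al. (2017). We do not contradict their theorems. We show that their benchmark is not the complete-information optimum. Simchi-Levi and Wang (2023) establish a worst-case inverse-square-root tradeoff between regret and estimation error. Ma, Cai and Wei (2026) characterize the corresponding tradeoff for uniformly valid confidence intervals under Gaussian noise. Those lower bounds use accuracy at neighboring instances, and they correspond to the endpoint $a=b=1/3$ of our frontier.

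**Sample Means under Optional Stopping.** Chow and Robbins (1965) stop to maximize an expected sample mean. Shin, Ramdas and Rinaldo (2019) bound the bias and risk of sample means in bandits. Martinsek (1988) shows that a sequentially stopped sample mean can outperform the best fixed sample size at second order. We know of no earlier determination of the smallest error of a stopped sample mean for a given expected sample size.

**Superefficiency and Nonregular Models.** Gaining at one parameter by losing nearby is the phenomenon of Hodges and Le Cam, quantified by Brown and Low (1996). Evaluating a forecast by consistency and robustness follows Lykouris and Vassilvitskii (2021). Fast estimation from the endpoints of a support is classical (Ibragimov and Has'minskii, 1981). Our exponents differ from the classical ones because the estimator cannot be changed. Our upper bounds adapt the time-reversal argument that Dvoretzky and Erdős (1951) used for the range of a random walk.

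## 2 Problem Formulation and Notation

There are $K\ge2$ arms and $N$ rounds. The $d$th pull of arm $i$ returns $X_{i,d}=\mu_i+\xi_{i,d}$. The noise variables are independent, and within each arm they are identically distributed with mean zero and variance $\sigma_i^2\in(0,\infty)$. Write
$$S_{i,d}=\sum_{j\le d}\xi_{i,j},\qquad \bar X_{i,d}=\mu_i+S_{i,d}/d,\qquad \Delta_i=\max_j\mu_j-\mu_i .$$

A policy $\pi$ chooses each arm from the observed history. It may randomize, may depend on $N$, and pulls every arm at least once. With final counts $T_1+\dots+T_K=N$ and a fixed $\lambda\in(0,1)$, the objective of LHB is
$$\mathcal J_N(\pi)=\lambda\sum_{i=1}^K r_i+\frac{1-\lambda}{N}\sum_{i=1}^K\Delta_i\,\mathbb E T_i,\qquad r_i^2=\mathbb E(\bar X_{i,T_i}-\mu_i)^2 .$$
The *complete-information value* of an instance is $\mathcal J_N^\star=\inf_\pi\mathcal J_N(\pi)$. The policy in this infimum may depend on the reward distributions, but it never sees a reward before drawing it.

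Let $\mathcal G_{i,d}$ be generated by the first $d$ rewards of arm $i$, all rewards of the other arms, and the random seed. This information suffices to run the policy until it ends or requests pull $d+1$ of arm $i$. Hence $T_i$ is a stopping time for $(\mathcal G_{i,d})_d$.

When discussing one arm we drop the index $i$. Stopping times satisfy $T\ge1$ and may use independent side information, and we write $r(T)^2=\mathbb E(S_T/T)^2$. The noise satisfies *Cramér's condition* if $\limsup_{|t|\to\infty}|\mathbb Ee^{\mathrm it\xi}|<1$. This holds whenever its law has a nonzero absolutely continuous part.

Constants $c,C>0$, including those in $\lesssim$ and $\asymp$, may depend on $K$, $\lambda$ and the instance or class under study. They do not depend on $N$, the policy, or the parameters $m,M,\varepsilon,w$ used below. Rates are asserted for all sufficiently large $N$. It is convenient to set
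$$\psi(\gamma)=\frac{3}{5+2\gamma},\qquad\text{so that}\quad\psi(2)=\tfrac13,\quad\psi(1)=\tfrac37,\quad\psi(\tfrac23)=\tfrac9{19}.$$

## 3 Adaptive Design with Complete Information

Throughout this section the best arm $i^\star$ is unique. We first note a limit on what stopping can do. By Wald's second identity, every policy satisfies
$$\sum_i r_i^2\ \ge\ \frac1{N^2}\sum_i\sigma_i^2\,\mathbb ET_i\ \ge\ \frac{\min_i\sigma_i^2}{N}.\tag{1}$$
For an inference-only objective, adaptivity can therefore improve at most the constant. The joint objective is dominated by arms that receive $o(N)$ pulls in expectation, and (1) leaves room for a better rate on those arms.

### 3.1 The Stopping Problem for One Arm

Our first lemma relates the error to both the typical count and the expected count.

**Lemma 1 (Count inequality).** *For each $\rho\in(0,1)$ there is $c>0$, depending only on $\rho$ and the noise law, with the following property. For every integrable stopping time $T$ and real $m\ge0$,*
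$$\mathbb P(T>m)\ge\rho\quad\Longrightarrow\quad r(T)\,(\mathbb ET)^{3/2}\ge c\,m .$$

The proof is in Appendix B.1. If $T$ exceeds a fixed fraction of its mean with fixed probability, the lemma gives the familiar bound $r(T)\gtrsim(\mathbb ET)^{-1/2}$. No policy with concentrated counts can therefore beat $N^{-1/3}$. A faster policy must usually stop well before its expected stopping time.

A natural candidate is
$$\tau_{m,\varepsilon}=\inf\{d\ge m:\ |S_d|\le\varepsilon d\},$$
the first count from $m$ onward at which the sample mean is within $\varepsilon$ of the truth. We cap it at $M$.

**Lemma 2 (Waiting time).** *Let $m\ge1$ be an integer. Suppose that $\varepsilon m\ge1$, or that Cramér's condition holds and $\varepsilon m^{3/2}\ge1$. Then*
$$\mathbb E(\tau_{m,\varepsilon}\wedge M)\le C\sqrt{mM}\qquad\text{for all integers }M\ge1 .$$

The proof is in Appendix B.2. The two lemmas lead to matching bounds.

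**Theorem 1 (Optimal error of a stopped sample mean).** *Under Cramér's condition, for every $n\ge1$,*
$$c\,\sigma n^{-9/10}\ \le\ \inf\{r(T):\mathbb ET\le n\}\ \le\ C\,\sigma n^{-9/10},$$
*where $c$ and $C$ depend only on the law of $\xi/\sigma$.*

The proof is in Appendix B.3, and the exponent has a simple explanation. The $d$th sample mean is $\varepsilon$-accurate with probability about $\varepsilon\sqrt d$, so the first success typically occurs at $m\asymp\varepsilon^{-2/3}$. With probability about $\sqrt{m/M}$, the walk instead stays away until the cap, where its squared error is about $1/M$. Solving $\varepsilon^2=\sqrt m\,M^{-3/2}$ and $n=\sqrt{mM}$ gives $\varepsilon=n^{-9/10}$.

### 3.2 Oracle Benchmark: Adaptive Allocation

The adaptive oracle applies a capped stopping rule to each inferior arm and gives all remaining pulls to $i^\star$.

**Theorem 2 (Complete-information rate).**

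*(a) Every instance satisfies $N^{-1/2}\lesssim\mathcal J_N^\star\lesssim N^{-3/7}$.*

*(b) If every inferior arm satisfies Cramér's condition, then*
$$\mathcal J_N^\star\ \asymp\ \sum_{i\ne i^\star}(\lambda\sigma_i)^{10/19}\left(\frac{(1-\lambda)\Delta_i}{N}\right)^{9/19}$$
*for all sufficiently large $N$. The implied constants depend only on the standardized noise laws.*

The proof is in Appendix B.4. Part (a) shows that the fixed-allocation oracle is never rate optimal. In part (b), the adaptive oracle improves both terms of the objective. It pulls each inferior arm order $N^{10/19}$ times on average, compared with $N^{2/3}$, and still estimates that arm more accurately. The median count is only of order $N^{6/19}$, and the cap is of order $N^{14/19}$.

### 3.3 Case Study: Integer-Valued Rewards

Conversions and ratings do not satisfy Cramér's condition. Their sample means are fractions, so the attainable accuracy depends on arithmetic. The *irrationality exponent* of an irrational $\mu$ is the supremum of the $v$ for which $|\mu-p/q|\le q^{-v}$ has infinitely many rational solutions.

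**Theorem 3 (Arithmetic of the oracle rate).** *Suppose the inferior arms have integer-valued rewards.*

*(a) If their means are rational, then $\mathcal J^\star_N\asymp N^{-1/2}$.*

*For the remaining parts, let $K=2$ and let the inferior mean $\mu$ be irrational.*

*(b) If $|\mu-p/q|\ge cq^{-3}$ for some $c>0$ and all integers $p$ and $q\ge1$, then $\mathcal J_N^\star\asymp N^{-9/19}$.*

*(c) Let $\omega\in[3,\infty]$ be the larger of $3$ and the irrationality exponent of $\mu$. Then*
$$\liminf_{N\to\infty}\frac{-\log\mathcal J_N^\star}{\log N}=\frac{3\omega}{7\omega-2},\qquad\limsup_{N\to\infty}\frac{-\log\mathcal J_N^\star}{\log N}=\min\left\{\frac12,\frac{3\omega}{5\omega+4}\right\},$$
*with the values $3/7$ and $1/2$ when $\omega=\infty$.*

The proof is in Appendix B.5. By the Borel–Cantelli lemma, the condition in (b) holds for almost every $\mu$, so a typical two-armed Bernoulli bandit has the Gaussian rate. When $\omega>3$, the value has no single polynomial rate. The case $\omega=\infty$ shows that neither exponent in Theorem 2(a) can be improved.

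## 4 Adaptive Design with Unknown Means

### 4.1 TARP: Target-Agreement Rate Policy

A feasible policy cannot compare $\bar X_{i,d}$ with $\mu_i$. TARP compares it with an observable target $\theta_{i,d}$. The target affects only when sampling stops, and every observation enters the reported average.

> **Algorithm 1: Target-Agreement Rate Policy (TARP)**
>
> **Input:** horizon $N$, pilot size $m\le\lceil N^{2/3}\rceil$, tolerance $\varepsilon$, and target rule $\theta$.
>
> 1. Set $M=\max\{m,\lceil m^{-1/5}N^{4/5}\rceil\}$.
> 2. Pull every arm $m$ times, and let $\ell$ be an arm with the largest sample mean.
> 3. Pull $\ell$ until its count is $\lfloor N/2\rfloor$.
> 4. For each $i\ne\ell$, continue pulling $i$ while its count $d$ satisfies $d<M$ and $|\bar X_{i,d}-\theta_{i,d}|>2\varepsilon$.
> 5. Give the remaining pulls to $\ell$, and report the sample means.

For large $N$ we have $KM\le N/2$, so the algorithm respects the budget.

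### 4.2 The Benefit and Cost of a Forecast

Suppose an earlier study suggests gaps $\Delta^0\in[0,1)^K$, with exactly one zero entry. No forecast of the overall reward level is needed, because the leading arm supplies it:
$$\theta_{i,d}=\bar X_{\ell,\lfloor N/2\rfloor}-\Delta_i^0.\tag{2}$$

Let the arms be Gaussian with fixed variances. Let $\mathcal U$ be the set of mean vectors whose gaps are at most one, and let $\mathcal U_0\subset\mathcal U$ consist of those with gap vector $\Delta^0$. Call a pair $(a,b)$ of positive numbers *attainable* if some sequence of policies has
$$\sup_{\mathcal U_0}\mathcal J_N=O(N^{-a})\qquad\text{and}\qquad\sup_{\mathcal U}\mathcal J_N=O(N^{-b}).$$

**Theorem 4 (Benefit–cost frontier).** *The pair $(a,b)$ is attainable if and only if*
$$a\le\tfrac9{19},\qquad b\le\tfrac13,\qquad 5a+4b\le3 .$$
*For $a\in[1/3,9/19]$ and $b=(3-5a)/4$, it is attained by TARP with target (2), $m=\lceil N^{2b}\rceil$ and $\varepsilon=N^{-a}$. The $O(N^{-a})$ bound holds uniformly over instances with $\max_i|\Delta_i-\Delta_i^0|\le\varepsilon/2$.*

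The proof is in Appendix B.6. At one end of the frontier, knowing the gaps is enough for the complete-information rate, and the worst-case price of a wrong forecast is $N^{-3/19}$. At the other end, keeping the worst-case rate $N^{-1/3}$ rules out any gain in rate from the forecast. This is a precise sense in which the LHB benchmark is right for Gaussian arms.

A change-of-measure bound on the expected count gives $\mathbb ET_i\gtrsim N^{2b}$, and hence only $a\le1-2b$. The true frontier is strictly lower for every $b<1/3$. The difference comes from Lemma 1, which accounts for the long waits.

### 4.3 Case Study: Beating the Benchmark without a Forecast

For some reward distributions, an arm's own data provide a good target. Consider the running midrange
$$\theta_{i,d}=\tfrac12\Big(\max_{j\le d}X_{i,j}+\min_{j\le d}X_{i,j}\Big).\tag{3}$$

**Theorem 5 (Minimax rate with unknown means).** *Let the noise of arm $i$ have the law of $s_i(B-\frac12)$, where $s_i>0$ is fixed, $B\sim\mathrm{Beta}(\alpha,\alpha)$ and $\alpha\ne2$. Let $\mathcal V\subset\mathbb R^K$ be a compact set of mean vectors that has nonempty interior and a unique best arm at each point. Put $\gamma=\min\{2,\max\{\alpha,2/3\}\}$. Then*
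$$\inf_\pi\sup_{\mu\in\mathcal V}\mathcal J_N(\pi)\ \asymp\ N^{-3/(5+2\gamma)} .$$
*TARP attains this rate with target (3), $\varepsilon=N^{-\psi(\gamma)}$ and $m=\lceil\varepsilon^{-\gamma}\rceil$.*

The proof is in Appendix B.7. The policy uses $\alpha$, but it knows no mean, gap or variance. With uniform noise ($\alpha=1$), it has rate $N^{-3/7}$ throughout $\mathcal V$, so it beats the fixed-allocation oracle by a polynomial factor at all these instances at once. For $\alpha\le2/3$, it matches the adaptive oracle's rate $N^{-9/19}$. For $\alpha>2$, the minimax rate is $N^{-1/3}$.

## 5 Discussion

Under the joint objective, adaptivity is valuable even when the instance is known. The rate $N^{-1/3}$ describes policies with concentrated counts, and it is minimax for Gaussian arms. With complete information and rewards that have a density, the optimal rate is $N^{-9/19}$. A feasible policy can recover part or all of this gain from a forecast or from the shape of the noise.

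These results depend on reporting sample means. An oracle free to choose its estimator could report the truth, and an analyst facing uniform noise could report the midrange. Our rates measure how much of such an advantage can be delivered through assignment alone. The policies use the horizon and have highly variable counts. We make no claim about confidence intervals or about gains at moderate $N$. The leading constant in Theorem 1, the boundary case $\alpha=2$, and adaptation to an unknown $\alpha$ remain open.

## Appendix A: Technical Lemmas

The sequence $S_d/d$ is a reverse martingale, so Doob's inequality gives
$$\mathbb E\sup_{d\ge m}(S_d/d)^2\le\frac{4\sigma^2}{m},\qquad\mathbb E\sup_{d\ge1}(S_d/d)^4\le(4/3)^4\,\mathbb E\xi^4.\tag{A.1}$$
For any stopping time $\tau$, Wald's second identity gives
$$\mathbb E\big[(S_M/M)^2;\ \tau>M\big]\le\frac{\mathbb ES_{\tau\wedge M}^2}{M^2}=\frac{\sigma^2\,\mathbb E(\tau\wedge M)}{M^2}.\tag{A.2}$$
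Consequently, if $\mathbb E(\tau\wedge M)\lesssim\sqrt{mM}$ and $M\asymp m^{-1/5}N^{4/5}$, then
$$\mathbb E\big[(S_M/M)^2;\ \tau>M\big]^{1/2}+\frac{\mathbb E(\tau\wedge M)}N\ \lesssim\ m^{2/5}N^{-3/5}.\tag{A.3}$$

**Lemma 3 (Small intervals).** *For every noise law, $\sup_x\mathbb P(|S_d-x|\le1)\le Cd^{-1/2}$. Under Cramér's condition there is $\kappa\in(0,1)$ such that, for all $w>0$,*
$$\sup_x\mathbb P(|S_d-x|\le w)\le C(wd^{-1/2}+\kappa^d).$$

*Proof.* Let $\phi$ be the characteristic function of $\xi$. Esseen's inequality (Petrov, 1975, Chapter III) states that
$$\sup_x\mathbb P(x\le S_d\le x+h)\le Ch\int_{|t|\le1/h}|\phi(t)|^d\,dt\qquad(h>0).$$
Since $0<\sigma^2<\infty$, we have $|\phi(t)|\le e^{-ct^2}$ on some interval $[-t_0,t_0]$. Taking $h=1/t_0$ and covering $[x-1,x+1]$ by intervals of length $h$ proves the first claim. Cramér's condition excludes lattice laws, so it implies $\sup_{|t|\ge t_0}|\phi(t)|<1$. Taking $h=2w$ proves the second claim. ∎

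**Lemma 4 (Range bound).** *For $d\ge1$, let $B_d\subset\mathbb R^d$ be a Borel set invariant under reversing the coordinates. Let $\tau=\inf\{d\ge1:(\xi_1,\dots,\xi_d)\in B_d\}$. For every $w>0$ and integer $M\ge1$,*
$$\mathbb E(\tau\wedge M)\le\Big(2+\frac{4\sigma\sqrt M}{w}\Big)\Big(1+\sum_{d\ge1}\mathbb P\big(|S_d|<w,\ (\xi_1,\dots,\xi_d)\notin B_d\big)\Big).$$

*Proof.* Call $k\in\{0,\dots,M-1\}$ *fresh* if $(\xi_{j+1},\dots,\xi_k)\notin B_{k-j}$ for every $0\le j<k$. Reversing the first $k$ increments shows that $\mathbb P(k\text{ is fresh})=\mathbb P(\tau>k)$. Thus $\mathbb E(\tau\wedge M)$ is the expected number of fresh times.

Partition the line into cells $[zw,(z+1)w)$, $z\in\mathbb Z$, and let $f_z\ge0$ be the first time the walk is in cell $z$. Any later fresh time in this cell has the form $f_z+d$, where
$$|S_{f_z+d}-S_{f_z}|<w\quad\text{and}\quad(\xi_{f_z+1},\dots,\xi_{f_z+d})\notin B_d .$$
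By the strong Markov property, the expected number of fresh times in cell $z$ is at most $\mathbb P(f_z<M)$ times the second factor in the statement. Finally, $\sum_z\mathbb P(f_z<M)$ is the expected number of cells visited. By Doob's inequality this is at most
$$2+\frac2w\,\mathbb E\max_{k<M}|S_k|\le2+\frac{4\sigma\sqrt M}w.\qquad∎$$

**Lemma 5 (From one arm to the objective).**

*(a) Fix $\rho\in(0,1)$. If $\Delta_i>0$ and $\mathbb P(T_i>m)\ge\rho$, then $\mathcal J_N(\pi)\gtrsim m^{2/5}N^{-3/5}$.*

*(b) Let the best arm be unique and let $1\le m\le N$. Suppose each inferior arm has a stopping time $\tau$, based on its own rewards, such that $|S_\tau|\le\varepsilon\tau$ on $\{\tau<\infty\}$ and $\mathbb E(\tau\wedge M)\lesssim\sqrt{mM}$ for all $M\ge1$. Then*
$$\mathcal J_N^\star\lesssim\varepsilon+m^{2/5}N^{-3/5}+N^{-1/2}.$$
*In particular, if $m\asymp\varepsilon^{-\gamma}$ and $\varepsilon\asymp N^{-\psi(\gamma)}$, then $\mathcal J_N^\star\lesssim N^{-\min\{\psi(\gamma),1/2\}}$.*

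*Proof.* (a) We have $\mathcal J_N\ge\lambda r_i$ and $\mathcal J_N\ge(1-\lambda)\Delta_i\mathbb ET_i/N$. Lemma 1 then gives
$$\mathcal J_N^{5/2}\gtrsim r_i(\mathbb ET_i)^{3/2}N^{-3/2}\gtrsim mN^{-3/2}.$$

(b) Take $M=\lceil m^{-1/5}N^{4/5}\rceil$ and pull each inferior arm $\tau\wedge M$ times. Its squared error is at most $\varepsilon^2+(S_M/M)^2\mathbf 1\{\tau>M\}$, so (A.3) bounds its contribution. The best arm receives at least $N/2$ pulls, and its RMSE is $O(N^{-1/2})$ by (A.1). ∎

**Lemma 6 (Two-point bound).** *Let arm $i$ be inferior at $\mu$, and suppose its noise density $f$ satisfies*
$$H^2(h):=\int\Big(\sqrt{f(x)}-\sqrt{f(x+h)}\Big)^2dx\le C|h|^\gamma .$$
*Let $u>0$, and let $\mu'$ be obtained by lowering $\mu_i$ by $8u/\lambda$. If $\mathcal J_N(\pi)\le u$ at both $\mu$ and $\mu'$, then $\mathcal J_N(\pi)\gtrsim u^{-2\gamma/5}N^{-3/5}$ at $\mu$.*

*Proof.* Put $h=8u/\lambda$ and $m=ch^{-\gamma}$. The total variation distance between the two laws on $\mathcal G_{i,\lfloor m\rfloor}$ is at most $\sqrt{mH^2(h)}$, which is at most $1/4$ for small $c$. The event
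$$E=\{T_i\le m,\ |\bar X_{i,T_i}-\mu_i|<h/2\}$$
belongs to this σ-field. At both instances $r_i\le h/8$. Markov's inequality therefore gives $\mathbb P_{\mu'}(E)\le1/16$, and then
$$\mathbb P_\mu(T_i\le m)\le\mathbb P_\mu(E)+\tfrac1{16}\le\tfrac38 .$$
Apply Lemma 5(a). ∎

**Lemma 7 (Lattice points).** *In the half-plane of points $(d,y)$ with $d\ge0$, let $\mathcal C$ be the strip $\{|y-d\mu|<w\}$ or the cone $\{|y-d\mu|\le\varepsilon d\}$. Let $A(t)$ be the area of $\mathcal C\cap\{d\le t\}$, namely $2wt$ or $\varepsilon t^2$. Let $(q,p)$ be an integer point of $\mathcal C$ with the smallest $q\ge1$. Then*
$$\sum d^{-1/2}\le C A(t)\,t^{-1/2},$$
*where the sum is over the integer points of $\mathcal C$ with $1\le d\le t$ that are not multiples of $(q,p)$.*

*Proof.* The point $(q,p)$ exists by Dirichlet's approximation theorem, and it is primitive by minimality and convexity. Suppose the sum has $k\ge1$ terms. These points, together with $(0,0)$ and $(q,p)$, are not collinear, and their convex hull lies in $\mathcal C\cap\{d\le t\}$. By Pick's theorem, a lattice polygon containing $k+2$ lattice points has area at least $k/2$. Hence $k\le2A(t)$. Apply this bound at each $2^{-j}t$ and sum over dyadic ranges of $d$, using $A(t/2)\le A(t)/2$. ∎

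## Appendix B: Proofs of Main Results

### B.1 Proof of Lemma 1

Write $|S_T|=(S_T^2/T^2)^{1/4}(S_T^2)^{1/4}T^{1/2}$. Hölder's inequality with exponents $4,4,2$ and Wald's identity $\mathbb ES_T^2=\sigma^2\mathbb ET$ give
$$(\mathbb E|S_T|)^2\le\sigma\,r(T)\,(\mathbb ET)^{3/2}.$$
It remains to show that $\mathbb E|S_T|\ge c\sqrt m$.

The martingale $S_{T\wedge d}$ is bounded in $L^2$, so $\mathbb E|S_T|\ge\mathbb E|S_{T\wedge k}|$ for every $k$. Taking $k=1$ gives $\mathbb E|S_T|\ge\mathbb E|\xi|>0$. This handles bounded $m$, and also shows that $r(T)>0$.

By the central limit theorem, there is $\delta>0$ such that $\mathbb P(|S_k|\le\delta\sqrt k)\le\rho/2$ for all large $k$. For large $m$ and $k=\lfloor m\rfloor$, we obtain
$$\mathbb E|S_T|\ge\mathbb E\big[|S_k|;\ T>k\big]\ge\tfrac12\rho\,\delta\sqrt k.\qquad∎$$

### B.2 Proof of Lemma 2

Apply Lemma 4 with $B_d=\varnothing$ for $d<m$ and $B_d=\{|x_1+\dots+x_d|\le\varepsilon d\}$ for $d\ge m$. If $w\le\varepsilon m$, all terms with $d\ge m$ vanish.

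If $\varepsilon m\ge1$, take $w=1$. By Lemma 3, the two factors in Lemma 4 are $O(\sqrt M)$ and $O(\sqrt m)$.

If Cramér's condition holds and $\varepsilon m^{3/2}\ge1$, take $w=m^{-1/2}$. The first factor is $O(\sqrt{mM})$. The second is bounded, because Lemma 3 gives
$$G:=\sup_{k\ge1}\sum_{d=1}^k\mathbb P(|S_d|\le k^{-1/2})<\infty.\tag{B.1}$$
∎

### B.3 Proof of Theorem 1

By scaling, assume $\sigma=1$.

**Upper bound.** For $u\ge1$, set
$$m=\lceil u^{3/5}\rceil,\qquad\varepsilon=u^{-9/10},\qquad M=\lceil u^{7/5}\rceil,\qquad T=\tau_{m,\varepsilon}\wedge M .$$
Lemma 2 gives $\mathbb ET\le C_1u$. By (A.2),
$$r(T)^2\le\varepsilon^2+C_1u/M^2\le(1+C_1)u^{-9/5}.$$
Take $u=n/C_1$ when this is at least one, and take $T=1$ otherwise.

**Lower bound.** We first show that, with probability bounded below, no early sample mean is very accurate. With $G$ from (B.1), fix an integer $R\ge\max\{1,2G\}$. For an integer $k\ge1$, let
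$$w=R^{-3/2}k^{-1/2},\qquad\zeta=\inf\{d\ge1:|S_d|\le w\}.$$
Restart the walk at $\zeta$, measuring displacement from its current position, and repeat. With probability $\mathbb P(\zeta\le k)^R$, each of the first $R$ waits is at most $k$. On that event, $|S_d|\le Rw=(Rk)^{-1/2}$ at $R$ distinct times in $[1,Rk]$. Hence $R\,\mathbb P(\zeta\le k)^R\le G$, and so
$$\mathbb P(\zeta>k)\ge1-2^{-1/R}=:2\rho .$$

Now let $\mathbb ET\le n$ and $r=r(T)$. On $\{T\le k<\zeta\}$ we have $|S_T/T|>w/k$, so this event has probability at most $r^2(Rk)^3$. Set $m=R^{-1}(\rho/r^2)^{1/3}$. Taking $k=\lfloor m\rfloor$ shows that $\mathbb P(T>m)\ge\rho$, and the same conclusion is trivial if $m<1$. Lemma 1 gives $rn^{3/2}\ge cr^{-2/3}$, and therefore $r\gtrsim n^{-9/10}$. ∎

### B.4 Proof of Theorem 2

(a) The lower bound follows from (1). For the upper bound, take $\varepsilon=N^{-3/7}$ and $m=\lceil1/\varepsilon\rceil$ in Lemmas 2 and 5(b).

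(b) For any policy, let $n_i=\mathbb ET_i$. By Theorem 1, an inferior arm contributes at least
$$c\lambda\sigma_in_i^{-9/10}+(1-\lambda)\Delta_in_i/N .$$
The inequality $x+y\ge x^{10/19}y^{9/19}$ gives the lower bound.

For the upper bound, apply the rule in Appendix B.3 to each inferior arm with
$$n=\left(\frac{\lambda\sigma_iN}{(1-\lambda)\Delta_i}\right)^{10/19}.$$
Both contributions of that arm then have the stated order. The caps are $O(N^{14/19})$, so the best arm receives at least $N/2$ pulls. By (A.1) it contributes $O(N^{-1/2})=o(N^{-9/19})$. ∎

### B.5 Proof of Theorem 3

For an inferior arm, write $S_d=Y_d-d\mu$ with $Y_d$ an integer, and let $\tau=\tau_{1,\varepsilon}$ with $0<\varepsilon<1$. Lemma 3 gives $\mathbb P(Y_d=y)\le Cd^{-1/2}$. The sum in Lemma 4 is
$$\Sigma=\sum_{d\ge1}\mathbb P(\varepsilon d<|S_d|<w).$$

**Step 1: Upper bound near a rational.** Suppose $|\mu-p/q|\le\varepsilon$, and take $w=1/(2q)$. If $\varepsilon d<|S_d|<w$, then $|Y_d-dp/q|<2w=1/q$. This forces $Y_d=dp/q$, and hence $|S_d|\le\varepsilon d$, a contradiction. Thus $\Sigma=0$ and $\mathbb E(\tau\wedge M)\lesssim\sqrt{q^2M}$.

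For rational means, take $\varepsilon=N^{-1/2}$ and a common denominator $q$. Lemma 5(b) and (1) prove (a).

From now on $K=2$ and $\mu$ is irrational. If $|\mu-p/q|\le q^{-v}$ with $v\ge3$, take $\varepsilon=q^{-v}$ and $m=q^2=\varepsilon^{-2/v}$. Lemma 5(b) gives
$$\mathcal J_N^\star\lesssim N^{-\min\{\psi(2/v),1/2\}}\quad\text{at }N=\lceil\varepsilon^{-1/\psi(2/v)}\rceil.\tag{B.2}$$

**Step 2: Lower bound near a rational.** Let $\delta=|\mu-p/q|\le q^{-v}$, and put $m=1/(2q\delta)\ge\frac12\delta^{-(1-1/v)}$. Every fraction with denominator $d\le m$ is at distance at least $\delta$ from $\mu$. Indeed, it either equals $p/q$ or differs from $p/q$ by at least $1/(dq)\ge2\delta$.

It follows that every policy has $r(T)\ge\delta/2$ or $\mathbb P(T>m)\ge3/4$. By Lemma 5(a), $\mathcal J_N^\star\gtrsim\min\{\delta,m^{2/5}N^{-3/5}\}$. Hence
$$\mathcal J_N^\star\gtrsim N^{-\psi(1-1/v)}\quad\text{at }N=\lceil\delta^{-1/\psi(1-1/v)}\rceil.\tag{B.3}$$

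**Step 3: Bounds at every horizon.** Suppose $v\ge3$ and $|\mu-p/q|\ge cq^{-v}$ for all $p/q$. We claim that
$$N^{-\psi(2/v)}\lesssim\mathcal J_N^\star\lesssim N^{-\psi(1-1/v)}.\tag{B.4}$$

For the upper bound, take $w=\varepsilon^{1/v}$ and apply Lemma 7 to the strip. Only $d<w/\varepsilon$ contributes to $\Sigma$, so the points that are not multiples of $(q,p)$ contribute $O(w^{3/2}\varepsilon^{-1/2})$.

Put $\delta=|\mu-p/q|$. A multiple $k(q,p)$ contributes only if $\delta>\varepsilon$ and $k<w/(q\delta)$. In that case
$$q^2\delta=q^2\delta^{2/v}\,\delta^{1-2/v}\gtrsim\varepsilon^{1-2/v}=\varepsilon/w^2,$$
and the multiples contribute at most $C\sqrt{w/(q^2\delta)}\lesssim w^{3/2}\varepsilon^{-1/2}$. Since $v\ge3$, Lemma 4 gives
$$\mathbb E(\tau\wedge M)\lesssim\sqrt M\big(\varepsilon^{-1/v}+\varepsilon^{-(v-1)/(2v)}\big)\lesssim\sqrt{\varepsilon^{-(1-1/v)}M}.$$
Lemma 5(b) with $\gamma=1-1/v$ proves the upper bound.

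For the lower bound, we may assume $r(T)<1/2$. Put $\varepsilon=2r(T)$ and apply Lemma 7 to the cone. Its first integer point satisfies $q\gtrsim\varepsilon^{-1/v}$. Counting multiples and other points separately gives
$$\mathbb P(\tau\le m)\le C\big(\varepsilon m^{3/2}+\sqrt m/q\big).$$
Because $v\ge3$, this is at most $1/4$ for $m=c'\varepsilon^{-2/v}$ with $c'$ small. Markov's inequality gives $\mathbb P(|S_T/T|>\varepsilon)\le1/4$, so $\mathbb P(T>m)\ge1/2$. Lemma 5(a) and $\varepsilon\le2\mathcal J_N/\lambda$ now give $\mathcal J_N^{1+4/(5v)}\gtrsim N^{-3/5}$. This proves (B.4).

**Step 4: Conclusion.** Part (b) is (B.4) with $v=3$.

If $\omega<\infty$, the hypothesis of Step 3 holds for every $v>\omega$. Together with (1), this places every limit point of $-\log\mathcal J_N^\star/\log N$ in the interval
$$\big[\psi(1-1/\omega),\ \min\{\psi(2/\omega),1/2\}\big].$$
For $\omega=\infty$, the same follows from Theorem 2(a). When $\omega=3$, the interval is a single point. When $\omega>3$, bounds (B.2) and (B.3) hold along unbounded sequences of horizons for every $v\in(3,\omega)$. Letting $v\uparrow\omega$ shows that both endpoints are limit points, which proves (c). ∎

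### B.6 Proof of Theorem 4

**Necessity.** Fix $\mu\in\mathcal U_0$. Theorem 2(b) gives $a\le9/19$.

Gaussian noise satisfies Lemma 6 with $\gamma=2$. Take $u=CN^{-b}$. For large $N$ the perturbed instance lies in $\mathcal U$, because all forecast gaps are less than one. The loss at $\mu$ is therefore at least $cN^{(4b-3)/5}$. This loss is both $O(N^{-a})$ and $O(N^{-b})$, which gives $5a+4b\le3$ and $b\le1/3$.

**Sufficiency.** Every pair in the stated region is coordinatewise at most a pair with $a\in[1/3,9/19]$ and $b=(3-5a)/4$. Fix such a pair and use the stated parameters. Since $a\le3b$ and $b\le1/3$,
$$\varepsilon m^{3/2}\ge1,\qquad M\asymp m^{-1/5}N^{4/5},\qquad m^{2/5}N^{-3/5}\asymp\varepsilon,\qquad M/N\lesssim m^{-1/2}.$$

*Arbitrary forecast.* Every arm has at least $m$ pulls, so $r_i\le2\sigma_i/\sqrt m$ by (A.1). The choice of $\ell$ gives $\Delta_\ell\le2\max_i|S_{i,m}/m|$. The expected average regret is at most $\mathbb E\Delta_\ell+KM/N\lesssim m^{-1/2}$. Hence $\mathcal J_N\lesssim N^{-b}$ uniformly on $\mathcal U$.

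*Accurate forecast.* Suppose $\max_i|\Delta_i-\Delta^0_i|\le\varepsilon/2$. For large $N$, the best arm $i^\star$ is the forecast one, and the other gaps are bounded away from zero. Define
$$E=\big\{\ell=i^\star,\ |\bar X_{i^\star,\lfloor N/2\rfloor}-\mu_{i^\star}|\le\varepsilon/2\big\}.$$
Gaussian tail bounds give $\mathbb P(E^c)\le Ke^{-cm}+2e^{-cN\varepsilon^2}$. This decays faster than any power of $N$, since $N\varepsilon^2\ge N^{1/19}$. The gaps are bounded, so $E^c$ contributes negligibly to the regret. By Cauchy–Schwarz and the fourth-moment bound in (A.1), the same holds for the mean squared errors.

On $E$, each inferior arm has $|\theta_{i,d}-\mu_i|\le\varepsilon$. Let $\tau_i$ be its stopping time $\tau_{m,\varepsilon}$. The sample mean is within $2\varepsilon$ of the target at $\tau_i$, so on $E$,
$$T_i\le\tau_i\wedge M,\qquad(\bar X_{i,T_i}-\mu_i)^2\le9\varepsilon^2+(S_{i,M}/M)^2\,\mathbf 1\{\tau_i>M\}.$$
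By Lemma 2 and (A.3), each inferior arm contributes $O(\varepsilon)$. The best arm has at least $\lfloor N/2\rfloor$ pulls on $E$ and contributes $O(N^{-1/2})$ by (A.1). Thus $\mathcal J_N\lesssim N^{-a}$. ∎

### B.7 Proof of Theorem 5

**Lower bound.** For small $|h|$, the noise density $f$ and its shift by $h$ both put mass $O(|h|^\alpha)$ within $2|h|$ of the endpoints of the support. At distance $x$ from the nearer endpoint, $|(\sqrt f)'|\le Cx^{(\alpha-3)/2}$. Since $\alpha\neq2$, the mean value theorem gives
$$H^2(h)\lesssim|h|^\alpha+h^2\int_{|h|}^{s_i}x^{\alpha-3}\,dx\lesssim|h|^{\gamma_0},\qquad\gamma_0=\min\{\alpha,2\}.$$
The bound extends to all $h$ because $H^2\le2$.

Fix an interior point of $\mathcal V$ and put $u=\sup_{\mathcal V}\mathcal J_N(\pi)$. Either $u$ exceeds a fixed positive constant, or the perturbed instance in Lemma 6 lies in $\mathcal V$. In the second case $u\gtrsim u^{-2\gamma_0/5}N^{-3/5}$. In both cases $u\gtrsim N^{-\psi(\gamma_0)}$. Theorem 2(b) also gives $u\gtrsim N^{-\psi(2/3)}$, and the larger of these two bounds is $N^{-\psi(\gamma)}$.

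**Upper bound.** The chosen parameters satisfy
$$\varepsilon m^{3/2}\ge1,\qquad M\asymp m^{-1/5}N^{4/5},\qquad m^{2/5}N^{-3/5}\asymp\varepsilon .$$
By compactness, the gaps of inferior arms are bounded above and away from zero on $\mathcal V$. Hoeffding's inequality gives $\mathbb P(\ell\ne i^\star)\le Ke^{-cm}$, and this event is negligible because the noise is bounded. On its complement, the best arm contributes $O(N^{-1/2})$ by (A.1).

If $\alpha>2$, then $M=m=\lceil N^{2/3}\rceil$, and each inferior arm contributes $O(N^{-1/3})$. Assume from now on that $\alpha<2$. Then $\alpha\le\gamma$, so $m\varepsilon^\alpha\ge1$.

Fix an inferior arm, and let $[-L,L]$ be the support of its noise. Let $\eta_d$ be the midrange of $\xi_1,\dots,\xi_d$, and put
$$D_d=\max\Big\{L-\max_{j\le d}\xi_j,\ L+\min_{j\le d}\xi_j\Big\}.$$
The sequence $D_d$ is nonincreasing, and $|\eta_d|\le D_d$. For $0<h\le2L$, the noise has mass at least $ch^\alpha$ within $h$ of each endpoint. Therefore
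$$\mathbb P(D_d>h)\le2e^{-cdh^\alpha},\qquad\mathbb ED_m^2\lesssim m^{-2/\alpha}\le\varepsilon^2 .$$

On $\{\ell=i^\star\}$ the arm is pulled $\tau\wedge M$ times, where
$$\tau=\inf\{d\ge m:\ |S_d/d-\eta_d|\le2\varepsilon\}.$$
The stopping condition is symmetric in the observations, so Lemma 4 applies. Take $w=m^{-1/2}$. By (B.1), the terms with $d<m$ have bounded sum.

For $d\ge m$, the inequality $|S_d|<w$ implies $|S_d/d|\le\varepsilon$. If the stopping condition also fails, then $|\eta_d|>\varepsilon$, and hence $D_{\lfloor d/2\rfloor}>\varepsilon$. Condition on the first $\lfloor d/2\rfloor$ observations and apply Lemma 3 to the others. Using $\varepsilon^\alpha\ge1/m$, the $d$th term in Lemma 4 is at most
$$Ce^{-cd/m}\big((md)^{-1/2}+\kappa^{d/2}\big).$$
These terms also have bounded sum, so $\mathbb E(\tau\wedge M)\lesssim\sqrt{mM}$.

Finally, the squared error at $\tau\wedge M$ is at most
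$$(2\varepsilon+D_m)^2+(S_M/M)^2\,\mathbf 1\{\tau>M\}.$$
By (A.3), the arm contributes $O(\varepsilon)$ to the objective, uniformly on $\mathcal V$. Summing over the arms completes the proof. ∎
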